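# The largest joint score space compatible with angle bounds: a sharp factor of two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angle-based joint and individual variation explained (AJIVE) gives each of $K$ estimated score spaces an angle bound and then merges the bounds into one threshold. We ask instead for a largest joint space that respects every bound separately. If the sines of the bounds may be multiplied by $c$, how much of its dimension can be recovered efficiently? We show that for every fixed $K$, a fraction $\gamma\in(0,1]$ can be recovered in randomized polynomial time when $c>1+\sqrt\gamma$. When $c<1+\sqrt\gamma$, the task is NP-hard for some fixed $K$. The critical factor for the full rank is therefore two, whereas the leading singular vectors of the stacked bases can need a factor of about $\sqrt K$ under every weighting of the blocks. The same threshold governs simultaneous low-rank approximation of several matrices in operator norm.

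## 1. Introduction

A central task in the analysis of several data blocks on common subjects is to decide how much variation they all share. The AJIVE method of Feng et al. (2018) estimates the score space of each block and bounds the angle by which noise has moved it, using the theorem of Wedin (1972). It then stacks orthonormal bases of the estimated spaces into a matrix $M$. If the angle bounds are $\theta_1,\dots,\theta_K$, their Lemma 3 says that each joint dimension produces a squared singular value of $M$ of at least $K-\sum_k\sin^2\theta_k$.

The converse fails. Take two equal lines and a third orthogonal to them, with $\sin^2\theta_k=1/3$. The largest squared singular value is $2$, which meets the threshold, yet no direction is within the bounds of all three lines. This leads to our question. *What is the largest joint rank that the angle bounds allow, and can a joint space of that rank be computed?*

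We answer it by determining the exact trade-off between rank and angle for efficient methods. To keep a fraction $\gamma$ of the largest compatible rank, the sines of the bounds must be multiplied by $1+\sqrt\gamma$. Every larger factor suffices for each fixed number of blocks (Theorem 1). Every smaller factor is NP-hard to achieve for some fixed number of blocks (Theorem 2). The square of this threshold is the upper edge of the Marchenko–Pastur law, although the input is deterministic and arbitrary.

The closest statistical work is DIVAS (Prothero et al., 2024), which also keeps the blockwise angle constraints and searches for directions sequentially by nonconvex optimization. Sergazinov et al. (2024) and Kim and Jung (2026) develop other rules for the joint rank. Yang and Ma (2025), Li and Lyu (2025) and Song et al. (2026) study estimation error under random noise. To our knowledge, the best published guarantee for our problem is the factor $O(\sqrt{\log K})$ of Varadarajan et al. (2007), which covers the case where every score space is a hyperplane. Section 4 gives a fuller comparison.

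### 1.1. Toy example

Consider $K=101$ blocks with $\theta_k=6^\circ$. There are $K$ joint directions, each of which appears in every block after a rotation by $6^\circ$. There are also $K$ decoys, each of which appears exactly in all blocks but one and is orthogonal to the remaining block.

However the blocks are weighted, the span of the $K$ leading singular vectors contains a decoy, and so contains a direction at $90^\circ$ from one block. The third step of AJIVE can discard such a vector afterwards, but it does not search beyond the singular vectors. Theorem 1 guarantees a space of dimension at least $K$ all of whose directions are within $12.5^\circ$ of every block. Details are in Appendix B.

Section 2 presents the model and the method. Section 3 shows that its trade-off is optimal, and Section 4 relates it to other optimization problems. Proofs are collected in Appendix A.

## 2. Proposed method

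### 2.1. Population model and compatible rank

The blocks are $X_k=A_k+E_k$, each with $n$ columns. The joint score space is $\bigcap_k\operatorname{row}(A_k)$, and its dimension is $r_J$. We take as given the estimated score spaces $S_k\subset\mathbb R^n$, with orthogonal projections $P_k$, and the bounds $\theta_k\in(0,\pi/2)$. The projection onto any other subspace $B$ is written $P_B$. Put
$$R_k=(I-P_k)/\sin^2\theta_k .$$
Call a subspace $J$ *$c$-compatible* if
$$x^\top R_kx\le c^2\|x\|^2\qquad\text{for all }x\in J\text{ and all }k. \tag{1}$$
Let $r(c)$ be the largest dimension of such a subspace. The *compatible rank* is $r^*=r(1)$.

**Lemma 1.** *A subspace $J$ is $1$-compatible if and only if there are subspaces $S_k'\supset J$ with $\|P_{S_k'}-P_k\|\le\sin\theta_k$ for all $k$.*

Thus $r^*$ is the largest joint rank among all signals whose score spaces satisfy the bounds. No smaller upper bound on $r_J$ follows from those bounds. The next lemma records what an SVD achieves.

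**Lemma 2.**

(i) *If $K=2$, then $r^*$ is the number of principal angles between $S_1$ and $S_2$ that are at most $\theta_1+\theta_2$.*

(ii) *For any $K$, the $r^*$ leading eigenvectors of $\sum_kP_k/\sin^2\theta_k$ span a $\sqrt K$-compatible space.*

Appendix B shows that no choice of weights improves $\sqrt K$ in (ii) to a factor below $\sqrt{K-1}$. Our first main result removes this dependence on $K$. In running times we count eigendecompositions, semidefinite programs and Gaussian sampling as exact polynomial-time operations, and we do not track rounding errors.

**Theorem 1.** *Fix $\gamma\in(0,1]$ and $c>1+\sqrt\gamma$.*

(i) *For each fixed $K$, a randomized polynomial-time algorithm returns, with probability at least $1/2$, a $c$-compatible subspace of dimension at least $\gamma r^*$.*

(ii) *If $K$ is part of the input, the same holds with dimension at least $\min\{\gamma r^*,\ r^*-C\ln(2K)\}$, where $C$ depends only on $c$ and $\gamma$.*

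*Both statements hold for arbitrary positive semidefinite $R_1,\dots,R_K$ in (1).*

Compatibility can be checked, so repetition makes the failure probability as small as desired. Taking $\gamma=1$ and $c>2$ in (i) gives a space to which the following applies.

**Corollary 1.** *Suppose that $\|P_{\operatorname{row}(A_k)}-P_k\|\le\sin\theta_k$ for all $k$. Let $\hat J$ be $c$-compatible with $\dim\hat J\ge r^*$. Then $\dim\hat J\ge r_J$. Equality holds if every unit vector orthogonal to the joint score space is at distance more than $(1+c)\sin\theta_k$ from $\operatorname{row}(A_k)$ for at least one $k$.*

So a single block is enough to exclude a direction, however many other blocks contain it.

The algorithm has three steps, which we describe for a target rank $r$. Fix $a$ with $\sqrt\gamma<a<c-1$ and set
$$\beta=a(1+a),\qquad \varepsilon=\frac14\Big\{1-\frac{(1+a)^2}{c^2}\Big\},\qquad s_0=\frac{\{2+\sqrt{2\ln(2K)}\}^2}{(a-\sqrt\gamma)^2}.$$

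### 2.2. Step 1: Core space extraction

We relax the unknown projection $P_J$ to a matrix $Y$. Directions where $Y$ is large will be kept outright, and a second matrix $Z$ describes what remains to be found. For a subspace $B$, let $\mathcal C(B)$ be the compact convex set of symmetric $Y$ for which some $Z$ satisfies, for all $k$,
$$
\begin{gathered}
0\preceq Z\preceq Y\preceq I,\qquad R_k^{1/2}YR_k^{1/2}\preceq I,\\
ZP_B=0,\qquad \operatorname{tr}Z\ge r-\dim B,\qquad \operatorname{tr}(R_kZ)\le\operatorname{tr}Z .
\end{gathered}\tag{2}
$$

Start from $Y_0=0$. Given $Y_j$, let $B_j$ be spanned by the eigenvectors of $\beta Y_j$ with eigenvalue at least $1-2\varepsilon$. Let $Y_{j+1}$ be the point of $\mathcal C(B_j)$ nearest to $Y_j$ in Frobenius norm, which is found by a semidefinite program. Stop when $\beta\|Y_{j+1}-Y_j\|_F\le\varepsilon$. Then put $B=B_j$ and $Y=Y_{j+1}$, and let $Z$ satisfy (2). The *core space* is $YB=\{Yb:b\in B\}$.

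**Lemma 3.** *If $r\le r^*$, the iteration is well defined and stops after at most $1+r\beta^2/\varepsilon^2$ projections. At termination, $Y$ is positive definite on $B$, $\beta Z\preceq(1-\varepsilon)I$, and*
$$(1+a)^2\big(b^\top Yb/\beta+\|v\|^2\big)\le c^2\|Yb+v\|^2\qquad(b\in B,\ v\in B^\perp). \tag{3}$$

In particular, $\dim(YB+W)=\dim B+\dim W$ for every subspace $W\subset B^\perp$.

### 2.3. Step 2: Completion of the core space

Let $s=r-\dim B$ be the deficit. If $s\le0$, take $W=\{0\}$.

*Large deficit.* If $s\ge s_0$, put $m=\lceil\gamma s\rceil$, draw an $n\times m$ standard Gaussian matrix $\Gamma$, and take
$$W=\operatorname{col}\{Z^{1/2}(I-\beta Z)^{-1/2}\Gamma\}\subset B^\perp. \tag{4}$$

**Lemma 4.** *With probability at least $1/2$, the space (4) has dimension $m$ and $YB+W$ is $c$-compatible.*

*Small deficit.* If $0<s<s_0$, the number of missing directions is bounded in terms of $K$, and they can be found directly.

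**Lemma 5.** *If $W\subset B^\perp$ is $\sqrt{1+a}$-compatible, then $YB+W$ is $c$-compatible. If $K$ is fixed, $r\le r^*$ and $0<s<s_0$, such a $W$ of dimension $s$ can be found in polynomial time.*

### 2.4. Step 3: Final output

Run Steps 1 and 2 for $r=1,\dots,n$. Abandon a run if a program is infeasible or the iteration bound of Lemma 3 is exceeded. Return the largest of the spaces $YB+W$ that passes the check (1), or $\{0\}$ if none does.

With probability at least $1/2$, the run with $r=r^*$ gives a $c$-compatible space of dimension at least $\dim B+\gamma\max(s,0)\ge\gamma r^*$. This proves Theorem 1(i). For (ii), take $W=\{0\}$ when the deficit is small. This is allowed by Lemma 5 and loses fewer than $s_0\le C\ln(2K)$ dimensions. The proofs of Lemmas 3–5 use only $R_k\succeq0$, which gives the last sentence of the theorem.

## 3. Optimality of the trade-off

**Theorem 2.** *Fix $\gamma\in(0,1]$ and $1\le c<1+\sqrt\gamma$. There are $K$ and $\theta_1,\dots,\theta_K$, depending only on $c$ and $\gamma$, for which the following problem is NP-hard. Given rational bases of $S_1,\dots,S_K$ and an integer $r$, distinguish*
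$$r^*\ge r\qquad\text{from}\qquad r(c)<\gamma r .$$

Consequently, unless $\mathrm{NP}\subset\mathrm{BPP}$, the constant $1+\sqrt\gamma$ in Theorem 1(i) cannot be lowered. With $c=1$, the theorem also says that no fixed fraction of $r^*$ can be guaranteed for all $K$ without loosening the bounds.

### 3.1. Three ingredients

The first lemma is the source of the constant. It says that a sum of independent Gram matrices can stay below the Marchenko–Pastur edge only if their means are concentrated on few directions.

**Lemma 6.** *For $c$ and $\gamma$ as in Theorem 2 there is $\delta\in(0,1)$ with the following property. Let $\Xi_1,\dots,\Xi_L$ be independent random $d\times m$ matrices with $m\ge\gamma Ld$, and put $C_\alpha=\mathrm E\,\Xi_\alpha^\top\Xi_\alpha$. If $\sum_\alpha C_\alpha=I$ and $\sum_\alpha\Xi_\alpha^\top\Xi_\alpha\preceq c^2I$ almost surely, then*
$$\sum_\alpha\|C_\alpha\|_F^2\ge\delta Ld .$$

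The second lemma supplies the hard combinatorial problem. Write $[N]=\{1,\dots,N\}$.

**Lemma 7.** *For every $\eta\in(0,1)$ and integer $h\ge2$ there are $q\ge2$ and $\Delta$ such that it is NP-hard to distinguish the following cases, for graphs on $[N]\times[q]$ of maximum degree at most $\Delta$.*

- *Yes: there is an independent set of the form $\{(i,\ell_i):i\in[N]\}$.*
- *No: every set of at least $\eta N$ vertices contains a clique of size $h$.*

The third lemma keeps $K$ bounded. It gives a bounded number of rotations that tell arbitrarily many vertices apart.

**Lemma 8.** *For every $\lambda>0$ there is $t$ with the following property. Given $n_0$ and a prime $p\ge n_0$, put $D=p^2+p+1$. In time polynomial in $p$ one can list $t$ block diagonal matrices, each consisting of $n_0$ signed permutation matrices of order $D$, such that a uniformly chosen member $V$ satisfies $\mathrm EV=0$ and*
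$$\|\mathrm E\,VQV^\top\|_F^2\le\frac2D\sum_{v=1}^{n_0}(\operatorname{tr}Q_{vv})^2+n_0+\lambda\operatorname{tr}Q \tag{5}$$
*whenever $0\preceq Q\preceq I$. Here $Q_{vv}$ is the $v$th diagonal $D\times D$ submatrix of $Q$.*

### 3.2. Construction of the score spaces

Take $\delta$ from Lemma 6. Fix a power of two $L\ge12/\delta$ and an integer $h>32/\delta$. Put $\lambda=\delta/6$ and $\eta=\delta/8$, and take $q,\Delta,t$ from Lemmas 7 and 8.

Given a graph as in Lemma 7, let $p$ be the least prime that is at least $\max(Nq,6q/\delta)$. Apply Lemma 8 with $n_0=Nq$, indexing the submatrices by vertices. Put
$$\mathbb R^n=\mathbb R^L\otimes\mathbb R^{[N]\times[q]}\otimes\mathbb R^D,\qquad d=ND,\qquad r=Ld .$$
The coordinates of $\mathbb R^L$ are indexed by $\mathbb F_2^{\log_2L}$. There are two kinds of data block.

*Mixing blocks.* For $\sigma\in\{\pm1\}^q$ let $\Lambda_\sigma=I_N\otimes\sigma^\top\otimes I_D$. Then $\Lambda_\sigma\Lambda_\sigma^\top=qI_d$, and $\Lambda_\sigma^\top\Lambda_\sigma$ averages to $I$ over $\sigma$.

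For an $L$-tuple $(V_g)$ from the list of Lemma 8, let $U$ be the orthogonal matrix whose $(\alpha,g)$ submatrix is $L^{-1/2}(-1)^{\alpha\cdot g}V_g$. Let $U_\alpha$ be its $\alpha$th row of submatrices. For every such tuple and every $L$-tuple $(\sigma_\alpha)$ of sign vectors, include a block with
$$R=\sum_\alpha U_\alpha^\top\Lambda_{\sigma_\alpha}^\top\Lambda_{\sigma_\alpha}U_\alpha . \tag{6}$$
This is $q$ times a rational projection. It therefore corresponds to $S=\ker R$ and $\sin^2\theta=1/q$.

*Clique blocks.* Form all vectors $f=\sum_{v\in\mathcal Q}\pm e_v$, where $\mathcal Q$ is a clique of size $h$. Each overlaps at most $h2^h\Delta^{h-1}$ of these vectors, itself included. Greedy coloring therefore splits them into that many classes, possibly empty, with disjoint supports within each class. For each class $\mathcal F$ include a block with
$$R=I_L\otimes\sum_{f\in\mathcal F}ff^\top\otimes I_D . \tag{7}$$
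This is $h$ times a rational projection, and corresponds to $S=\ker R$ and $\sin^2\theta=1/h$.

The total $K=(2^qt)^L+h2^h\Delta^{h-1}$ does not depend on the graph. Appendix A shows that the mixing blocks force any large $c$-compatible space to put substantial weight on many individual vertices. The clique blocks prevent those vertices from containing a clique of size $h$.

## 4. Optimization perspective

### 4.1. Averaged and worst-case angles

AJIVE computes the flag mean of Draper et al. (2014), which minimizes squared sines summed over blocks and over directions. Marrinan et al. (2021) take the maximum over blocks but keep the sum over directions. The fair low-rank approximations of Tantipongpipat et al. (2019) and Song et al. (2024) do the same for general matrices. A Wedin bound concerns the largest principal angle, so (1) takes the maximum over both.

Since Theorem 1 allows general $R_k$, it also applies to
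$$\min_{\Pi}\ \max_k\|X_k(I-\Pi)\|,$$
where $\Pi$ ranges over projections of a given rank. Given a feasible value $\rho>0$, take $R_k=X_k^\top X_k/\rho^2$. For fixed $K$ and any $c>2$, we obtain a projection of the same rank with value at most $c\rho$. By Theorem 2, achieving a factor $c<2$ is NP-hard for some fixed $K$.

### 4.2. Radii and widths

When each $R_k$ has rank one, (1) is the outer radius problem for a symmetric point set. Varadarajan et al. (2007), building on Nemirovski et al. (1999), approximate it within $O(\sqrt{\log K})$ by semidefinite programming. Neykov (2025) uses their relaxation for Kolmogorov widths of more general bodies.

When $K$ is part of the input, no constant factor is possible at exact rank unless $\mathrm P=\mathrm{NP}$ (Brieden, 2002). Some loss of rank in Theorem 1(ii) is therefore necessary. The theorem shows that giving up $O(\log K)$ dimensions brings the factor arbitrarily close to two.

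### 4.3. Origins of the techniques, and limitations

The constraints on $Z$ in (2) are a matrix analogue of the knapsack cover inequalities of Carr et al. (2000). Lemma 4 follows the escape argument of Gordon (1988). Tantipongpipat et al. (2019) used solvers for few quadratic constraints in fair PCA, as we do in Lemma 5.

Testing a vector against all sign patterns is a device of Deshpande et al. (2011). The proof of Lemma 6 uses the leave-one-out resolvent method of Silverstein and Bai (1995). Lemma 8 combines expanding generators for product groups (Kassabov, 2007) with their action by conjugation (Harrow, 2008). Related separated families of rotations appear in Pisier (2014).

Theorem 2 is a worst-case statement, and the value of $K$ it produces is very large. We do not determine the best factor for a particular $K\ge3$, nor the boundary case $c=1+\sqrt\gamma$. The exponent in the running time of Lemma 5 depends on $K$, $c$ and $\gamma$, so that step is mainly of theoretical interest.

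## Appendix A. Proofs

**Proof of Lemma 1.** If $x\in J\subset S_k'$, then $\|(I-P_k)x\|=\|(P_{S_k'}-P_k)x\|\le\sin\theta_k\|x\|$.

Conversely, let $J$ be $1$-compatible and put $S_k'=J\oplus(S_k\cap J^\perp)$. As $P_k$ is injective on $J$, the map $P_J$ sends $S_k$ onto $J$. Hence $\dim S_k'=\dim S_k$. For spaces of equal dimension,
$$\|P_{S_k'}-P_k\|=\|(I-P_k)P_{S_k'}\|,$$
and the right side equals $\|(I-P_k)P_J\|\le\sin\theta_k$. ∎

**Proof of Lemma 2.** (i) The spans of the pairs of principal vectors are mutually orthogonal and invariant under $P_1$ and $P_2$. If the $i$th smallest angle $\phi_i$ is at most $\theta_1+\theta_2$, the arc joining the $i$th pair contains a vector within $\theta_k$ of $S_k$ for both $k$. These vectors span a $1$-compatible space.

Conversely, let $J$ be $1$-compatible of dimension $r$. Then $P_1J$ is an $r$-dimensional subspace of $S_1$ whose nonzero vectors are all within $\theta_1+\theta_2$ of $S_2$. The minimax principle gives $\phi_r\le\theta_1+\theta_2$.

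(ii) By the minimax principle, the $r^*$ smallest eigenvalues of $\sum_kR_k$ are at most $K$. Their eigenvectors are those in the statement, and $R_k\preceq\sum_lR_l$ for each $k$. ∎

**Proof of Corollary 1.** Lemma 1 gives $r^*\ge r_J$. By the triangle inequality, a unit vector of $\hat J$ is within distance $(1+c)\sin\theta_k$ of $\operatorname{row}(A_k)$ for every $k$. If $\dim\hat J>r_J$, one such vector is orthogonal to the joint score space, contrary to the hypothesis. ∎

**Proof of Lemma 3.** Let $J$ be $1$-compatible of dimension $r$. For every $B$, the pair $Y=P_J$, $Z=P_{J\cap B^\perp}$ satisfies (2). Thus $P_J$ lies in every $\mathcal C(B_j)$, and the projection inequality for convex sets gives
$$\|Y_{j+1}-P_J\|_F^2\le\|Y_j-P_J\|_F^2-\|Y_{j+1}-Y_j\|_F^2 .$$
Since $\|Y_0-P_J\|_F^2=r$, the iteration bound follows.

At termination, $\beta\|Y-Y_j\|\le\varepsilon$ and $B$ is invariant under $Y_j$. Hence
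$$\beta Z\preceq\beta P_{B^\perp}YP_{B^\perp}\preceq(1-\varepsilon)I,$$
and for $b\in B$,
$$\beta\,b^\top Yb\ge(1-3\varepsilon)\|b\|^2,\qquad \beta\|P_{B^\perp}Yb\|\le\varepsilon\|b\| .$$
Combining the first of these with $\|Yb\|\|b\|\ge b^\top Yb$ gives
$$\beta\|Yb\|\ge(1-3\varepsilon)\|b\|,\qquad \beta\|Yb\|^2\ge(1-3\varepsilon)\,b^\top Yb .$$
For $v\in B^\perp$ it follows that $|v^\top Yb|\le\varepsilon(1-3\varepsilon)^{-1}\|Yb\|\|v\|$. Therefore
$$\|Yb+v\|^2\ge\frac{1-4\varepsilon}{1-3\varepsilon}\big(\|Yb\|^2+\|v\|^2\big)\ge(1-4\varepsilon)\big(b^\top Yb/\beta+\|v\|^2\big).$$
This is (3), because $1-4\varepsilon=(1+a)^2/c^2$. ∎

The proof of Lemma 4 uses the following form of Gordon's escape theorem.

**Lemma A.1.** *Let $\mathcal U\subset\mathbb R^n\setminus\{0\}$ be nonempty and closed under positive scaling. Let $g\in\mathbb R^n$ and $\Gamma\in\mathbb R^{n\times m}$ be standard Gaussian. If $\mathrm E\operatorname{dist}(g,\mathcal U)^2\ge(\sqrt m+1+\tau)^2$ with $\tau\ge0$, then $\operatorname{col}(\Gamma)$ meets $\mathcal U$ with probability at most $e^{-\tau^2/2}$.*

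**Proof.** Gordon (1985, Theorem 1.1) states the following for finite centered Gaussian arrays $X_{ij}$ and $X'_{ij}$ with equal variances. Suppose that the covariances of $X$ are at most those of $X'$ for equal $i$, and at least those of $X'$ for different $i$. Then for all constants $\lambda_{ij}$, the variable $\min_i\max_j(X_{ij}-\lambda_{ij})$ stochastically dominates $\min_i\max_j(X'_{ij}-\lambda_{ij})$.

Take $i=(y,u)$ and $j=v$, with unit vectors $y\in\mathbb R^m$ and $v\in\mathbb R^n$, and with $u\in\mathcal U$. Put
$$X_{ij}=v^\top\Gamma y+\zeta,\qquad X'_{ij}=g^\top v+g_1^\top y,\qquad\lambda_{ij}=v^\top u,$$
where $\zeta\in\mathbb R$ and $g_1\in\mathbb R^m$ are independent standard Gaussians. The covariance of $X$ minus that of $X'$ is $(1-y^\top y')(1-v^\top v')$, so the hypotheses hold. Take expectations and pass from finite sets to dense ones, first in $j$ and then in $i$. For $\psi(\Gamma)=\min_{\|y\|=1}\operatorname{dist}(\Gamma y,\mathcal U)$ this gives
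$$\mathrm E\,\psi(\Gamma)\ge\mathrm E\operatorname{dist}(g,\mathcal U)-\sqrt m .$$

By the Gaussian Poincaré inequality, $\operatorname{dist}(g,\mathcal U)$ has variance at most one. Hence $\mathrm E\psi\ge\tau$. The function $\psi$ is $1$-Lipschitz and vanishes when $\operatorname{col}(\Gamma)$ meets $\mathcal U$, so Gaussian concentration gives the claim. ∎

**Proof of Lemma 4.** From $s\ge s_0$ and $\sqrt m\le\sqrt{\gamma s}+1$ we obtain
$$a\sqrt s\ge\sqrt m+1+\sqrt{2\ln(2K)}. \tag{8}$$
Thus $\operatorname{rank}Z\ge\beta\operatorname{tr}Z\ge a^2s\ge m$, and $\dim W=m$ almost surely.

Fix $k$ and put
$$F=(I-\beta Z)^{1/2},\qquad T=R_k^{1/2}\big[(Y-Z)^{1/2},\ Z^{1/2}\big],\qquad\kappa=\frac a{1+a}.$$
By (2), $TT^\top\preceq I$. Let $\mathcal U$ consist of the vectors $Fz$ for which there is $w$ such that $\xi=(w,z)\in\mathbb R^{2n}$ satisfies
$$\|Fz\|^2>\xi^\top(I-\kappa T^\top T)\xi . \tag{9}$$
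The set $\mathcal U$ is closed under positive scaling and omits $0$.

*A violation of block $k$ forces $\operatorname{col}(\Gamma)$ to meet $\mathcal U$.* Every $x\in YB+W$ has the form $Yb+Z^{1/2}z$ with $b\in B$ and $Fz\in\operatorname{col}(\Gamma)$. Put $w=(Y-Z)^{1/2}b$. As $Zb=0$, we have $\|w\|^2=b^\top Yb$ and $T\xi=R_k^{1/2}x$. If $x^\top R_kx>c^2\|x\|^2$, then (3) and $\kappa(1+a)^2=\beta$ give
$$\kappa\|T\xi\|^2>\|w\|^2+\beta z^\top Zz=\|\xi\|^2-\|Fz\|^2 .$$
This is (9). In particular, there is no violation if $\mathcal U$ is empty.

*The set $\mathcal U$ is far from a Gaussian vector.* Let $\tilde g=(0,Fg)$. For $\xi=(w,z)$ satisfying (9),
$$\|g-Fz\|^2\ge\|g\|^2-2\tilde g^\top\xi+\xi^\top(I-\kappa T^\top T)\xi\ge\|g\|^2-\tilde g^\top(I-\kappa T^\top T)^{-1}\tilde g .$$
For $u\in[0,1]$ we have $(1-\kappa u)^{-1}\le1+au$. Hence
$$\operatorname{dist}(g,\mathcal U)^2\ge\beta\,g^\top Zg-a\|R_k^{1/2}Z^{1/2}Fg\|^2 .$$
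Since $Z^{1/2}F^2Z^{1/2}\preceq Z$, the constraints (2) yield
$$\mathrm E\operatorname{dist}(g,\mathcal U)^2\ge\beta\operatorname{tr}Z-a\operatorname{tr}(R_kZ)\ge a^2\operatorname{tr}Z\ge a^2s .$$

By (8) and Lemma A.1, block $k$ is violated with probability at most $1/(2K)$. Summing over $k$ finishes the proof. ∎

**Proof of Lemma 5.** By (2), $\|R_k^{1/2}Yb\|^2\le b^\top Yb$. For $b\in B$ and $v\in W$, the Cauchy–Schwarz inequality then gives
$$\|R_k^{1/2}(Yb+v)\|^2\le\big\{(b^\top Yb)^{1/2}+\sqrt{1+a}\,\|v\|\big\}^2\le(\beta+1+a)\big(b^\top Yb/\beta+\|v\|^2\big).$$
As $\beta+1+a=(1+a)^2$, the first claim follows from (3).

For the second claim we use the theorem of Bienstock (2016). It applies to a fixed number of quadratic inequalities in any number of variables, at least one of which is strictly convex. In time polynomial in the input size and $\log(1/\zeta)$, one can either prove infeasibility or find a point that violates each inequality by at most $\zeta$.

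Use orthonormal coordinates on $B^\perp$ and let $R_k'$ be the compression of $R_k$ to that space. Consider a matrix $O$ with $s$ columns and $s\times s$ matrices $H_k$, subject to
$$O^\top O=I,\qquad O^\top R_k'O+H_k^\top H_k=I\ \ (k\le K),\qquad\|O\|_F^2+\sum_k\|H_k\|_F^2\le(K+1)s .$$
The number of scalar constraints is bounded in terms of $K$ and $s_0$. The system is feasible, because a $1$-compatible space of dimension $r$ meets $B^\perp$ in dimension at least $s$. An approximate solution has $O^\top O\succeq(1-s\zeta)I$ and $O^\top R_k'O\preceq(1+s\zeta)I$. With $s\zeta\le a/(2+a)$, its columns span the required space. ∎

**Proof of Lemma 6.** Fix $z$ with $c^2<z<(1+\sqrt\gamma)^2$. Put
$$H=\sum_\alpha\Xi_\alpha^\top\Xi_\alpha,\qquad G=(zI-H)^{-1},\qquad G_\alpha=(zI-H+\Xi_\alpha^\top\Xi_\alpha)^{-1},$$
and $Q_\alpha=\Xi_\alpha G_\alpha\Xi_\alpha^\top$. Since $zI-H\succ0$, we have $0\preceq Q_\alpha\prec I_d$. The Woodbury identity gives $\Xi_\alpha G\Xi_\alpha^\top=Q_\alpha(I-Q_\alpha)^{-1}$.

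For $x\in[0,1)$, the inequality $(1-x)^{-1}+z(1-x)\ge2\sqrt z$ rearranges to $x/(1-x)\ge zx-(\sqrt z-1)^2$. Applying it to the eigenvalues of each $Q_\alpha$ gives
$$z\operatorname{tr}G=m+\sum_\alpha\operatorname{tr}(\Xi_\alpha G\Xi_\alpha^\top)\ge m+z\sum_\alpha\operatorname{tr}Q_\alpha-Ld(\sqrt z-1)^2 .$$
By independence, $\mathrm E\operatorname{tr}Q_\alpha=\mathrm E\operatorname{tr}(C_\alpha G_\alpha)$. Also $\operatorname{tr}G=\sum_\alpha\operatorname{tr}(C_\alpha G)$. Therefore
$$z\sum_\alpha\mathrm E\operatorname{tr}\{C_\alpha(G-G_\alpha)\}\ge Ld\,\{\gamma-(\sqrt z-1)^2\}>0 .$$

The matrix $G-G_\alpha$ has rank at most $d$ and satisfies $0\preceq G-G_\alpha\preceq(z-c^2)^{-1}I$. By Cauchy–Schwarz, the left side above is at most
$$\frac z{z-c^2}\,\sqrt{Ld}\,\Big(\sum_\alpha\|C_\alpha\|_F^2\Big)^{1/2}.$$
The lemma follows with $\delta=(1-c^2/z)^2\{\gamma-(\sqrt z-1)^2\}^2$. ∎

**Proof of Lemma 7.** We use the Label Cover theorem (Arora et al., 1998; Raz, 1998; see Feige, 1998, for bounded degrees). An instance is a biregular bipartite graph with left vertices $[N]$ and a map $\pi_{iw}:[q]\to[q]$ on each edge. A labeling $\ell$ satisfies the edge $iw$ if $\pi_{iw}(\ell_i)=\ell_w$. For every $\eta'>0$, with $q$ and the degrees depending only on $\eta'$, it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a fraction $\eta'$ can.

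Take $\eta'<\eta/h^2$. Join distinct vertices $(i,\ell)$ and $(i',\ell')$ if $i=i'$, or if $i$ and $i'$ have a common neighbor $w$ with $\pi_{iw}(\ell)\ne\pi_{i'w}(\ell')$. This graph has bounded degree, and a labeling that satisfies all edges gives the Yes case.

Suppose that a set of at least $\eta N$ vertices has no clique of size $h$. It then involves at least $\eta N/h$ indices $i$. Choose one of its labels for each such index. At every $w$, the chosen labels of the neighbors have fewer than $h$ distinct images, and we label $w$ by a most frequent one. By left regularity, this satisfies at least a fraction $\eta/h^2>\eta'$ of the edges. So instances of value at most $\eta'$ give the No case. ∎

**Proof of Lemma 8.** Let $\mathcal G$ be the group generated by the elementary $3\times3$ matrices over $\mathbb Z[x]$. It is finitely generated and has Kazhdan's property (T), a result of Shalom and Vaserstein; see Ershov and Jaikin-Zapirain (2010, Theorem 1.1). A long enough lazy random walk on a finite symmetric generating set therefore gives a finite list in $\mathcal G$, depending only on $\lambda$, with the following property. In every orthogonal representation, the average over the list is within $\sqrt\lambda$ in norm of the projection onto the invariant vectors.

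Evaluation at $n_0$ distinct points of $\mathbb F_p$ maps $\mathcal G$ to $\mathrm{SL}_3(\mathbb F_p)^{n_0}$. The map is onto, because interpolation produces any elementary matrix in one factor together with the identity in the others. Let each factor permute the $D$ points of the projective plane over $\mathbb F_p$. This turns the list into block diagonal permutation matrices. Adjoining their negatives makes $\mathrm EV=0$ and leaves $\mathrm E\,VQV^\top$ unchanged.

Let $\Omega$ be the projection onto the constant vectors in $\mathbb R^D$. Each factor acts doubly transitively, and different factors act independently. So the matrices invariant under conjugation are those of the form
$$\operatorname{diag}(y)\otimes(I-\Omega)+H\otimes\Omega,\qquad y\in\mathbb R^{n_0},\ H\in\mathbb R^{n_0\times n_0}.$$
The projection of $Q$ onto this space has squared Frobenius norm
$$\sum_v\frac{[\operatorname{tr}\{Q_{vv}(I-\Omega)\}]^2}{D-1}+\|(I\otimes\Omega)Q(I\otimes\Omega)\|_F^2\le\frac2D\sum_v(\operatorname{tr}Q_{vv})^2+n_0 .$$
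The rest of $\mathrm E\,VQV^\top$ is orthogonal to this space. Its squared norm is at most $\lambda\|Q\|_F^2\le\lambda\operatorname{tr}Q$. ∎

**Proof of Theorem 2.** The construction of Section 3.2 takes polynomial time. We show that the Yes case gives $r^*\ge r$ and that the No case gives $r(c)<\gamma r$.

*Yes case.* Let $J=\mathbb R^L\otimes\operatorname{span}\{e_{(i,\ell_i)}:i\in[N]\}\otimes\mathbb R^D$, which has dimension $r$. Every $U$ preserves $J$, and every $\bigoplus_\alpha\Lambda_{\sigma_\alpha}$ is isometric on $J$. So $x^\top Rx=\|x\|^2$ on $J$ for the blocks (6). Each clique contains at most one vertex $(i,\ell_i)$, and the supports within a class are disjoint. So $x^\top Rx\le\|x\|^2$ on $J$ for the blocks (7).

*No case.* Suppose that $J$ is $c$-compatible of dimension $m=\lceil\gamma r\rceil\le r$. Let the columns of $O$ be an orthonormal basis of $J$, and write $P=OO^\top$ as an $L\times L$ array of submatrices $P_{gg'}$.

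First fix $(V_g)$ and draw the $\sigma_\alpha$ independently and uniformly. The $d\times m$ matrices $\Xi_\alpha=\Lambda_{\sigma_\alpha}U_\alpha O$ are independent. The means $C_\alpha=O^\top U_\alpha^\top U_\alpha O$ sum to $I$, and $\sum_\alpha\Xi_\alpha^\top\Xi_\alpha\preceq c^2I$ by (6). Moreover $\|C_\alpha\|_F=\|U_\alpha PU_\alpha^\top\|_F$, and
$$U_\alpha PU_\alpha^\top=\frac1L\sum_u(-1)^{\alpha\cdot u}M_u,\qquad M_u=\sum_gV_gP_{g,g+u}V_{g+u}^\top .$$
Lemma 6 and Parseval's identity give, for every $(V_g)$,
$$\delta r\le\frac1L\sum_u\|M_u\|_F^2 . \tag{10}$$

Now draw the $V_g$ independently and uniformly. For $u\ne0$, group the terms of $M_u$ by the pairs $\{g,g+u\}$. The groups are independent and centered, so
$$\mathrm E\|M_u\|_F^2\le2\sum_g\|P_{g,g+u}\|_F^2 .$$
For $u=0$, put $\bar P=L^{-1}\sum_gP_{gg}$. Independence gives
$$\mathrm E\|M_0\|_F^2\le L^2\|\mathrm E\,V\bar PV^\top\|_F^2+\sum_g\|P_{gg}\|_F^2 .$$
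As $\|P\|_F^2=m$, averaging (10) yields
$$\delta r\le L\|\mathrm E\,V\bar PV^\top\|_F^2+2m/L . \tag{11}$$

We have $0\preceq\bar P\preceq I$ and $\operatorname{tr}\bar P=m/L$. Give the vertex $v$ the weight $\mu_v=\operatorname{tr}(\bar P_{vv})/D$. Then $0\le\mu_v\le1$ and $\sum_v\mu_v\le N$. Insert (5) into (11) and divide by $r=LND$ to obtain
$$\delta\le\frac2N\sum_v\mu_v^2+\frac qD+\lambda+\frac2L .$$
Each of the last three terms is at most $\delta/6$, so $\sum_v\mu_v^2\ge\delta N/4$. Vertices of weight below $\delta/8$ contribute at most $\delta N/8$ to this sum. Hence at least $\delta N/8=\eta N$ vertices have weight at least $\delta/8$. In the No case they include a clique $\mathcal Q$ of size $h$, and
$$\sum_{v\in\mathcal Q}\mu_v\ge h\delta/8>4 . \tag{12}$$

On the other hand, let $f=\sum_{v\in\mathcal Q}\pm e_v$. The matrix $I_L\otimes ff^\top\otimes I_D$ has rank $LD$ and is dominated by one of the matrices (7). Its compression to $J$ therefore has trace at most $c^2LD$. Averaging over the signs gives $\sum_{v\in\mathcal Q}\mu_v\le c^2<4$, which contradicts (12). ∎

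## Appendix B. Details of the toy example

Let $K\ge3$, and give all blocks the same bound $\theta$, with $\sin^2\theta>1/(K-1)$. The ambient space is the orthogonal sum of $\mathbb R^K$, with basis $e_1,\dots,e_K$, and of $K$ copies of $\mathbb R^{K+1}$, each with basis $f_0,\dots,f_K$. Let $S_k$ be spanned by the $e_j$ with $j\ne k$ and by the $K$ copies of $\cos\theta\,f_0+\sin\theta\,f_k$. The copies of $f_0$ span a $1$-compatible space, so $r^*\ge K$.

Take any positive weights $w_k$ that sum to one, and let $\bar w$ be the largest. On each copy of $\mathbb R^{K+1}$, the nonzero eigenvalues of $\sum_kw_kP_k$ are those of
$$\cos^2\theta\,\sqrt w\sqrt w^{\top}+\sin^2\theta\,\operatorname{diag}(w).$$
They are therefore at most $1-(1-\bar w)\sin^2\theta$. The decoy $e_j$ is an eigenvector with eigenvalue $1-w_j$. For the smallest weight this is at least $1-(1-\bar w)/(K-1)$, which is strictly larger.

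Thus the top eigenspace lies in $\mathbb R^K$ and contains some $e_j\perp S_j$. Any leading eigenspace of dimension at least $K$ contains it, and so is not $c$-compatible for $c<1/\sin\theta$. This lower bound approaches $\sqrt{K-1}$ as $\sin^2\theta$ decreases to $1/(K-1)$. The values in Section 1.1 satisfy $\sin^26^\circ>1/100$ and $\sin12.5^\circ>2\sin6^\circ$.
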